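\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Cost of a Small Proximal Parameter in Nonsmooth and Nonconvex
Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive proximal point method of Amaral, Bortoloti, Lopes and Silva for
minimizing $g_1+g_2-h$ on a Hadamard manifold takes a step of length at most
$\epsilon$ within $\mathcal O(\lambda_0^{-1}\epsilon^{-2})$ iterations, where
$\lambda_0$ is the initial proximal parameter. We determine the worst-case power
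of $\lambda_0$ when $g_2=0$, the domain of $g_1$ lies in a unit ball, and the
convex function $h$ is $1$-Lipschitz. The bound is attained on every Hadamard
manifold of dimension at least four, and up to logarithms in dimension three. It
can be improved on every surface. There the sharp power is $\lambda_0^{-1/2}$ if
$g_1$ is convex, or if the surface is Euclidean or negatively curved. For lower
semicontinuous $g_1$ on an arbitrary Hadamard surface we prove the bound
$\mathcal O(\lambda_0^{-2/3}\epsilon^{-2})$. We also construct a surface, flat
around the unit ball, on which $\lambda_0^{-2/3}$ is attained up to logarithms
for fixed $\epsilon$. Curvature far away from all iterates can therefore change
the complexity exponent.
\end{abstract}

\noindent\textbf{Keywords:} Hadamard manifolds; Proximal point method; DC
programming; Lower bounds

\medskip
\noindent\textbf{MSC 2020:} 90C26; 90C60; 53C20

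\section{Introduction}

This paper concerns the price of starting a proximal point method with a small
proximal parameter. The objective is $f=g_1+g_2-h$ on a Hadamard manifold, where
$g_1$ is proper and lower semicontinuous, $g_2$ has an $L$-Lipschitz gradient,
and $h$ is convex. Difference-of-convex (DC) programs are the case in which $g_1$
is convex and $g_2=0$.

We begin with the Euclidean setting. The proximal point method for DC functions
goes back to Sun, Sampaio and Candido \cite{SSC}, and An and Nam \cite{AN}
extended it to the three-term objective. Worst-case examples are known for
several related methods: see Cartis, Gould and Toint \cite{CGT} for steepest
descent, and Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} and Gratton and
Toint \cite{GT} for the DC algorithm. These examples address the dependence on
the accuracy. To our knowledge, the dependence on a vanishing proximal parameter
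has not been determined on bounded domains of fixed dimension, even in $\R^2$.

On Hadamard manifolds, the DC proximal point method is due to Souza and Oliveira
\cite{SO}. For $h=0$, Bergmann, Jasa, John and Pfeffer \cite{BJJP} obtained an
$\mathcal O(\epsilon^{-2})$ bound on manifolds of bounded curvature. The work
closest to ours is that of Amaral, Bortoloti, Lopes and Silva \cite{ABLS}. Their
method Adap-RPPM starts from any parameter $\lambda_0>0$, doubles it when a
decrease test fails, and stops at the first step of length at most $\epsilon$.
They bound the number of iterations by
\begin{equation}\label{eq:known}
  \frac{4\,(f(x^0)-\inf f)}{\lambda_0\,\epsilon^2}
\end{equation}
in every dimension \cite[Theorem~4.3]{ABLS}. They also suggest that small
parameters may speed the method up. In one of their experiments the iteration
count stays between $42$ and $93$ while $\lambda_0$ ranges from $10^{-4}$ to $1$.
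This raises the question of whether the factor $1/\lambda_0$ is real.

For fixed $L>0$ it is real for a simple reason: the method can keep accepting a
parameter far below $L$ (see Section~\ref{sec:lower}). The question is harder
when $g_2=0$, since then every parameter is valid. In that case, for problems on
a unit ball with $1$-Lipschitz $h$, we prove the following bounds on the
worst-case number of iterations. They hold for small $\lambda_0$ and $\epsilon$,
up to constants that depend on the manifold.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|c|c|}
\hline
Dimension & Manifold and $g_1$ & Upper bound & Lower bound\\
\hline
$1$ & any $g_1$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
\hline
$2$ & any surface, convex $g_1$ & $\lambda_0^{-1/2}\epsilon^{-2}$
    & $\lambda_0^{-1/2}\epsilon^{-2}/\log^2\epsilon$\\
$2$ & $\R^2$ or negative curvature, any $g_1$ & $\lambda_0^{-1/2}\epsilon^{-2}$
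    & $\lambda_0^{-1/2}\epsilon^{-2}/\log^2\epsilon$\\
$2$ & any surface, any $g_1$ & $\lambda_0^{-2/3}\epsilon^{-2}$
    & $\lambda_0^{-2/3}/\log^4\lambda_0$ on one surface\\
\hline
$3$ & any manifold, convex or any $g_1$ & $\lambda_0^{-1}\epsilon^{-2}$
    & $\lambda_0^{-1}\epsilon^{-2}/\log^2(\lambda_0\epsilon)$\\
$\ge4$ & any manifold, convex or any $g_1$ & $\lambda_0^{-1}\epsilon^{-2}$
    & $\lambda_0^{-1}\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

The upper bounds in the last two rows come from \eqref{eq:known}. The exponent
$2/3$ has no Euclidean counterpart. The method takes its proximal step from an
auxiliary point that can lie at distance $1/\lambda_0$, so it is sensitive to
remote geometry. In our example, remote curvature penalizes the shortcuts that a
nonconvex proximal step would take in the plane. The matching upper bound comes
from the fact that geodesics on a surface are forced to cross.

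Several ingredients are classical. Our lattice paths are discrete relatives of
the arcs of Osgood \cite{Osgood} and Whitney \cite{Whitney}. Covering nearly
critical values by short intervals is the idea of Yomdin's quantitative Sard
theorem \cite{Yomdin}, and we carry it out with Minty's parametrization
\cite{Minty}. Related covering arguments for segments on convex surfaces and for
DC functions appear in \cite{ELR,FPR}. Loeper \cite{Loeper} showed, in optimal
transport, that negative curvature destroys the connectedness of contact sets for
the squared distance. A similar failure is the reason that our Euclidean argument
does not extend to all surfaces.

Section~\ref{sec:prelim} collects geometric facts and builds the lattice paths.
Section~\ref{sec:lower} recalls the method and proves the lower bounds that hold
on every Hadamard manifold. Section~\ref{sec:upper} contains the upper bounds,
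which also allow $g_2\ne0$. Section~\ref{sec:remote} constructs the surface with
exponent $2/3$, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\M$ be a Hadamard manifold of dimension $n$, that is, a complete simply
connected Riemannian manifold of nonpositive curvature. Fix $o\in\M$ and put
$B:=\overline B(o,1)$. We write $[x,y]$ for the geodesic segment from $x$ to $y$,
and $d_z:=d(\cdot,z)$. The letters $C$ and $c$, and the symbol $O(\cdot)$, stand
for positive constants that \emph{depend only on the metric of
$\overline B(o,20)$}. A function on a segment is called \emph{$\eta$-affine} if
it differs by at most $\eta$ from an affine function of arclength.

We use the following standard facts; for the first two see \cite[Part~II]{BH}.
\begin{itemize}
\item[(i)] The distance is convex on $\M\times\M$, and each map $\exp_x^{-1}$ is
$1$-Lipschitz.
\item[(ii)] Along a unit-speed geodesic $\gamma$, the function
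$t\mapsto d^2(x,\gamma(t))-t^2$ is convex.
\item[(iii)] For every $z\in\M$ we have $0\le\Hess d_z\le C(1+1/d_z)$ on
$B(o,19)\setminus\{z\}$. This is uniform in $z$. Indeed, if $d_z(x)>1$ and
$q\in[x,z]$ has $d(x,q)=1$, then $d_q+d(q,z)$ touches $d_z$ from above at $x$.
\item[(iv)] Suppose that $n=2$ and that the curvature is negative on
$\overline B(o,20)$. At points of $B(o,19)$ with $d_z>1$ we then have
$\Hess d_z\ge c$ in the direction orthogonal to $\grad d_z$. This is the Riccati
comparison along the last unit of the geodesic from $z$.
\end{itemize}

The first lemma says that curvature affects distances only through transversal
displacements.

\begin{lemma}\label{lem:comp}
Let $x\in B$ and $Z\ge1$, and let $u,\xi\in T_x\M$ satisfy $\|u\|=1$ and
$\|\xi\|\le1/2$. Put $y=\exp_x\xi$, $z=\exp_x(Zu)$ and
$\xi^\perp=\xi-\langle\xi,u\rangle u$. Then
\[
d(y,z)\le Z-\langle u,\xi\rangle+C\|\xi^\perp\|^2,\qquad
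0\le d^2(y,z)-\|\xi-Zu\|^2\le CZ\|\xi^\perp\|^2 .
\]
\end{lemma}

\begin{proof}
For $Z=1$, the function $d(y,z)-1+\langle u,\xi\rangle$ is smooth on the compact
set of triples $(x,u,\xi)$. It is nonnegative by (i) and vanishes when
$\xi^\perp=0$, so it is at most $C\|\xi^\perp\|^2$. The triangle inequality
through $\exp_xu$ extends the first bound to $Z>1$. Squaring it gives the last
bound, and the remaining one is (i).
\end{proof}

Our hard instances follow long paths that have no shortcuts. A \emph{lattice
path} is a sequence of integer points in which consecutive points are at distance
one.

\begin{lemma}\label{lem:path}
Let $a\ge b$ be sufficiently large integers. The following hold with an absolute
constant $c$.
\begin{enumerate}
\item[(a)] The rectangle $[0,a]\times[0,b]$ contains a lattice path
$P_0,\dots,P_N$ with $N\ge c\,ab/\log^2b$ and
\begin{equation}\label{eq:path}
|j-i|\le10\,|P_j-P_i|^2\qquad\text{for all }i,j.
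\end{equation}
\item[(b)] The cube $[0,a]^3$ contains a lattice path with $N\ge ca^2$ that
satisfies \eqref{eq:path}.
\item[(c)] The rectangle $[0,a]\times[0,b]$ contains distinct integer points
$(p_k,q_k)$, $0\le k\le N$, with $N\ge c\,ab/\log^2b$ and $|p_{k+1}-p_k|\le1$,
such that $j-k\le41\,\Theta_{kj}$ whenever $j\ge k+2$. Here
\[
\Theta_{kj}:=\dist\bigl(p_j,\{p_k,p_{k+1}\}\bigr)^2+(q_j-\hat q_k)_+^2,
\qquad \hat q_k:=\max\{q_k,q_{k+1}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start from a single point. Before stage $k=0,1,\dots$ we have a path with $N_k$
steps that joins opposite corners of its bounding box. Choose a coordinate
direction, and line up three copies along it, separated by gaps of width
$G_k=4\lceil3^{k/2}\rceil$. Reflect the middle copy in all the other coordinates,
and join consecutive copies by straight connectors. The new path again joins
opposite corners, and $N_{k+1}=3N_k+2G_k$. Hence $3^k\le N_k\le13\cdot3^k$ for
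$k\ge1$.

Each stage preserves \eqref{eq:path}. To see this, extend each copy by the
adjacent halves of the connectors. These leave its box through opposite faces, so
$t$ steps along one of them add $t$ to an index difference and at least $t^2$ to
a squared distance. Thus \eqref{eq:path} holds in each extended copy. It clearly
holds within a connector. Any other pair of points differs by at least $G_k/2$ in
the chosen coordinate, and $N_{k+1}\le10(G_k/2)^2$.

The side of the final box in a given direction is $\sum2G_k3^{s(k)}$. The sum
runs over the stages that use this direction, and $s(k)$ counts the later stages
that use it. Cycling through three directions for $J$ stages gives sides
$O(3^{J/2})$, which proves (b). In the plane, alternate the two directions for
$2J$ stages and finish with $J'$ horizontal stages. The height is $O(J3^J)$, the
width is $O(J3^{J+J'})$, and $N\ge3^{2J+J'}$. Taking $J3^J$ of order $b$ and
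$3^{J'}$ of order $a/b$ proves (a).

For (c), use the same schedule, but do not reflect at horizontal stages. A
horizontal connector now starts at the top of one box, drops to the bottom level
during one step at the middle of the gap, and continues to the next box. All
vertical connectors go upward. The argument above gives
\begin{equation}\label{eq:onesided}
j-i\le10\bigl[(p_j-p_i)^2+(q_j-q_i)_+^2\bigr]\qquad\text{for }i<j.
\end{equation}
We claim that $\Theta_{kj}\ge1$ for $j\ge k+2$. If step $k$ is a unit step, this
follows from \eqref{eq:onesided}. If it is a drop, its two columns lie in a gap,
and subsequent stages place later points in these columns only above the whole
box. Now apply \eqref{eq:onesided} with $i\in\{k,k+1\}$ such that
$q_i=\hat q_k$. This gives $j-k\le1+10(2\Theta_{kj}+2)\le41\,\Theta_{kj}$.
\end{proof}

\section{The Method and the First Lower Bounds}\label{sec:lower}

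We consider the problem
\begin{equation*}
\min_{x\in\M}\{f(x):=g_1(x)+g_2(x)-h(x)\},
\end{equation*}
where $g_1:\M\to\R\cup\{+\infty\}$ is proper and lower semicontinuous,
$\grad g_2$ is $L$-Lipschitz, and $h:\M\to\R$ is convex. We work under two
assumptions.
\begin{itemize}
\item[(A1)] $\dom g_1\subset B$.
\item[(A2)] $\|w-\grad g_2(x)\|\le1$ for all $x\in B$ and $w\in\partial h(x)$.
\end{itemize}
We take $\lambda_0,\epsilon\in(0,1]$ and $L\in[0,1]$, and we put
$\Lambda:=\lambda_0+L$. A general radius $R$ and gradient bound $G$ reduce to
(A1) and (A2) by rescaling the metric and the objective. The parameters then
become $\lambda_0R/G$, $LR/G$ and $\epsilon/R$. The method of \cite{ABLS} reads
as follows.

\medskip
\hrule
\vspace{0.2cm}
\noindent\textbf{Adap-RPPM}
\vspace{0.1cm}
\hrule
\begin{itemize}
\item[] \textbf{Step 0.} Take $x^0\in\dom g_1$, and set $\lambda:=\lambda_0$ and
$k:=0$.
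\item[] \textbf{Step 1.} Choose $w^k\in\partial h(x^k)$ and put
$v^k:=\grad g_2(x^k)$.
\item[] \textbf{Step 2.} Put $z^k:=\exp_{x^k}\bigl((w^k-v^k)/\lambda\bigr)$ and
choose a minimizer $x^{k+1}$ of $g_1+\frac\lambda2d^2(\cdot,z^k)$.
\item[] \textbf{Step 3.} Stop if $d(x^{k+1},x^k)\le\epsilon$.
\item[] \textbf{Step 4.} If $f(x^k)-f(x^{k+1})\ge\frac\lambda4d^2(x^{k+1},x^k)$,
accept the iteration: record $\mu_k:=\lambda$, increase $k$ by one and return to
Step 1. Otherwise double $\lambda$ and return to Step 2.
\end{itemize}
\hrule
\medskip

We denote by $T$ the number of accepted iterations. By
\cite[Lemmas~4.1 and~4.2]{ABLS}, the test in Step 4 succeeds whenever
$\lambda\ge2L$, and so $\lambda_0\le\mu_k\le\mu_{k+1}\le4\Lambda$. In particular,
$\lambda$ never changes when $g_2=0$. The iterates are then also those of the
nonadaptive method R-PPM of \cite{ABLS}, and of the method of \cite{SO}, with
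constant parameter $\lambda_0$.

Two examples on $\M=\R$ are useful for orientation. First, let
$\lambda_0\le L/2$, $h=0$, $g_2=\frac L2x^2$, and $g_1=\frac{L-\lambda_0}2x^2$ on
$[-1,1]$. Then $x^{k+1}=-(1-\lambda_0/L)x^k$, and $f$ decreases by exactly
$\frac{\lambda_0}2|x^{k+1}-x^k|^2$, so $\lambda$ is never doubled. From $x^0=1$
we get $T\ge L/\lambda_0$ for $\epsilon<1/4$. Second, let $g_2=0$ and
$h=2\lambda_0\epsilon x$ with $\epsilon\le1/2$, and let $g_1$ be the indicator
function of $[-1,1]$. From $x^0=-1$ we get $T\ge\lfloor1/\epsilon\rfloor$.

In higher dimension we make the iterates zigzag along geodesics issuing from $o$,
while their direction drifts along a path from Lemma~\ref{lem:path}. The long
displacements are radial, so by Lemma~\ref{lem:comp} curvature does not penalize
them.

\begin{theorem}\label{thm:lower}
Let $\M$ be any Hadamard manifold of dimension $n\ge2$, and let
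$\lambda_0,\epsilon\in(0,c]$. There are a starting point and an instance
satisfying {\rm(A1)} and {\rm(A2)}, with $g_2=0$ and with $g_1$ and $h$ convex
and $1$-Lipschitz on $B$, on which every run of Adap-RPPM has
\[
T\ge\frac{c}{\sqrt{\lambda_0}\,\epsilon^2\log^2\epsilon}\quad(n=2),\qquad
T\ge\frac{c}{\lambda_0\epsilon^2\log^2(\lambda_0\epsilon)}\quad(n=3),\qquad
T\ge\frac{c}{\lambda_0\epsilon^2}\quad(n\ge4).
\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_0$. Let $\varrho>0$ be a small constant, to be fixed
below. Until then, no implied constant depends on $\varrho$. Put
\[
\alpha:=2\epsilon/\varrho,\qquad \delta:=\lambda\alpha^2/\varrho,\qquad
\omega:=\sqrt{2\delta/\varrho}.
\]
We take $\lambda\le1/4$, and $\epsilon$ so small that $\alpha\le\varrho^2$. Let
$P_k=(p_k,q_k)\in\mathbb Z^{n-1}\times\mathbb Z$, $0\le k\le N$, be a lattice
path with \eqref{eq:path} in the region $\omega|p|\le\varrho$,
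$0\le\alpha q\le\varrho^2$. Let $\bar P_k=(\bar p_k,\bar q_k)$ be the midpoint of
$P_k$ and $P_{k+1}$.

\emph{The trajectory.} Identify $T_o\M$ with $\R^n$ and define the unit vectors
$U(p):=(\omega p,\sqrt{1-\omega^2|p|^2})$. Set
\begin{align*}
x_k&:=\exp_o\bigl(r_kU(p_k)\bigr),&
r_k&:=\varrho+\alpha q_k+\alpha\varrho\,(k\bmod2),\\
z_k&:=\exp_o\bigl(a_kU(\bar p_k)/\lambda\bigr),&
a_k&:=\tfrac12+\lambda\alpha\bar q_k/\varrho,
\end{align*}
and $\rho_k:=\frac\lambda2d^2(\cdot,z_k)$. Then $r_k=\varrho(1+O(\varrho))$,
$a_k=\frac12+O(\varrho)$, and $d(x_k,x_{k+1})\ge|r_{k+1}-r_k|\ge2\epsilon$.

Let $H_j:=\frac12r_j+\frac{\lambda}{2\varrho}(r_j-\varrho)^2-\frac\lambda2r_j^2$.
Lemma~\ref{lem:comp} at the point $o$ gives numbers $c_k$ such that
\begin{align}
H_j+\rho_k(x_j)
&=c_k+\frac{\lambda}{2\varrho}(r_j-\varrho-\alpha\bar q_k)^2
 +\Bigl(\frac{a_kr_j}2+O(\varrho^2)\Bigr)|U(p_j)-U(\bar p_k)|^2\notag\\
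&=c_k+\frac\delta2\bigl(1+O(\varrho)\bigr)|P_j-\bar P_k|^2.\label{eq:score}
\end{align}
The parity term in $r_j$ is absorbed in the error because $|P_j-\bar P_k|\ge1/2$.

\emph{Convex pieces.} For $i\in\{k,k+1\}$, write $\lambda\exp_{x_i}^{-1}z_k=bu$
with $\|u\|=1$, so that $0<b\le1$. Define
\[
m_{ki}:=b\,\bigl[d\bigl(\cdot,\exp_{x_i}(-u)\bigr)-1\bigr].
\]
This function is convex and $1$-Lipschitz. It vanishes at $x_i$, where its
gradient is $-\grad\rho_k(x_i)$. We claim that
\begin{equation}\label{eq:piece}
m_{ki}(x_j)+\rho_k(x_j)-\rho_k(x_i)\le C\varrho\,\delta\,|P_j-P_i|^2
\qquad\text{for }j\ne i.
\end{equation}
Put $\xi=\exp_{x_i}^{-1}x_j$. By Lemma~\ref{lem:comp} at $x_i$, applied in the
directions $u$ and $-u$, the left side is at most
$\frac\lambda2\|\xi\|^2+C\|\xi^\perp\|^2$.

Let $u_0=\grad d_o(x_i)$. The fields $\grad d_o$ and $-\grad d_{z_k}$ agree at
$\exp_o(r_iU(\bar p_k))$, which is within $C\varrho\omega$ of $x_i$. By (iii),
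$\|u-u_0\|\le C\omega$. Moreover, $x_j$ is within $C\varrho\omega|p_j-p_i|$ of
$\exp_o(r_jU(p_i))=\exp_{x_i}((r_j-r_i)u_0)$. Together with (i), these two facts
give
\[
\|\xi-(r_j-r_i)u\|\le C\varrho\omega\,|P_j-P_i|.
\]
Since $|r_j-r_i|\le2\alpha|P_j-P_i|$, $\lambda\alpha^2=\varrho\delta$ and
$\varrho^2\omega^2=2\varrho\delta$, inequality \eqref{eq:piece} follows.

\emph{The instance.} Put $\theta=1/200$ and $H_j^\pm:=H_j\pm\theta\delta j$. Let
\[
h:=\max_{0\le k<N}\bigl(H_k^++m_{kk}\bigr),\qquad
g_1:=\max_{0\le k<N}\bigl(H_{k+1}^-+m_{k,k+1}\bigr)\ \text{ on }B,
\]
with $g_1=+\infty$ outside $B$. In the next display, take the upper sign when
$i=k$ and the lower sign when $i=k+1$. For $j\ne i$ and $Q:=|P_j-\bar P_k|^2$ we
have $|P_j-P_i|^2\le4Q$, so \eqref{eq:score} and \eqref{eq:piece} give
\[
H_j^\pm-H_i^\pm-m_{ki}(x_j)\ge
\delta\Bigl[\tfrac12\bigl(Q-\tfrac14\bigr)\pm\theta(j-i)-C\varrho Q\Bigr].
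\]
If $j\in\{k,k+1\}$, the bracket equals $\theta-C\varrho/4$. Otherwise $Q\ge5/4$
and $|j-i|\le40Q$, so the bracket is at least $(\frac15-C\varrho)Q$. We fix
$\varrho$ so that both quantities are positive.

It follows that $h=H_k^++m_{kk}$ near $x_k$, and that $g_1=H_{k+1}^-+m_{k,k+1}$
near $x_{k+1}$. Hence $\partial h(x_k)=\{\lambda\exp_{x_k}^{-1}z_k\}$, and the
strictly convex function $g_1+\rho_k$ has zero gradient at $x_{k+1}$. Started at
$x_0$, the method therefore visits $x_0,\dots,x_N$, and $T\ge N$.

The region available to the path has extent of order
$1/(\sqrt\lambda\,\epsilon)$ in each coordinate of $p$, and of order $1/\epsilon$
in $q$. For $n=2$, use Lemma~\ref{lem:path}(a) in the $(p,q)$-plane. For $n=3$,
use it in the plane $q=0$. For $n\ge4$, use Lemma~\ref{lem:path}(b) in three
coordinates of $p$.
\end{proof}

These instances have $f(x^0)-\inf f\le4$. For $n\ge4$ they attain
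\eqref{eq:known} up to a constant factor, although every subproblem is strongly
convex.

\section{In Dimensions One and Two}\label{sec:upper}

We now improve \eqref{eq:known} for $n\le2$, under (A1) and (A2) and for any
$L\in[0,1]$. For an accepted iteration $k$, let $S_k:=[x^k,x^{k+1}]$, and let
$\ell_k>\epsilon$ be its length. Put $\psi:=h-g_2$ and
\[
\rho_k:=\frac{\mu_k}2d^2(\cdot,z^k),\qquad
e_k:=\rho_k+\psi-(\rho_k+\psi)(x^k),\qquad
\eta_k:=f(x^k)-f(x^{k+1})+\Lambda\ell_k^2 .
\]

\begin{lemma}\label{lem:basic}
The accepted iterations have the following properties.
\begin{enumerate}
\item[(a)] The function $e_k+\frac L2d^2(\cdot,x^k)$ is nonnegative on $\M$, and
nondecreasing along $S_k$.
\item[(b)] On $S_k$ we have $|e_k|\le\eta_k$, and $\rho_k$ and $\psi$ are
$2\eta_k$-affine.
\item[(c)] If $j<k$ and $y$ is an endpoint of $S_k$, then
\begin{equation}\label{eq:link}
f(x^{j+1})-f(x^k)\le e_j(y)-e_k(y)-e_j(x^{j+1}).
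\end{equation}
If $g_1$ is convex or $\M=\R^n$, this holds for every $y\in S_k$.
\item[(d)] If $T\ge1$, then $f(x^1)-\inf f\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function in (a) is, up to a constant, the sum of the convex functions
$\rho_k$ and $\psi+\frac L2d^2(\cdot,x^k)$. At $x^k$ it has value zero and a zero
subgradient, which proves (a).

The function $f+e_k$ differs from $g_1+\rho_k$ by a constant, so
\begin{equation}\label{eq:opt}
f(x^{k+1})+e_k(x^{k+1})\le f(y)+e_k(y)\qquad\text{for all }y\in\M.
\end{equation}
Taking $y=x^k$ shows that the function in (a) lies in $[0,\eta_k]$ on $S_k$.
Each of its two convex summands is then at most $\eta_k$ below its chord. This
gives (b).

We also have $f+e_k\le f(x^k)$ at both endpoints of $S_k$, and on all of $S_k$ if
$g_1$ is convex. Combining this with \eqref{eq:opt} for the index $j$ gives
\eqref{eq:link}. In $\R^n$, the function $e_j-e_k$ is concave because
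$\mu_j\le\mu_k$, so its minimum over $S_k$ is attained at an endpoint. This
proves (c). Finally, (d) follows from \eqref{eq:opt}, since $e_0$ is
$C$-Lipschitz on $B$.
\end{proof}

By (d) and the decrease test, $T\le C/(\lambda_0\epsilon^2)$ in every dimension.
This is the form that \eqref{eq:known} takes under our assumptions.

\begin{proposition}\label{prop:line}
If $n=1$, then $T\le C\Lambda/(\lambda_0\epsilon)$.
\end{proposition}

\begin{proof}
Consider the iterations with $\ell/2<\ell_k\le\ell$. Each of them decreases $f$
by at least $\lambda_0\ell^2/16$. If two of them, $j<k$, have a common point
$y\in S_j\cap S_k$, then Lemma~\ref{lem:basic}(a) and (c) give
$f(x^{j+1})-f(x^k)\le L\ell^2$. So at most $2+16L/\lambda_0$ of these segments
contain a given point. Each of them contains one of $C/\ell$ grid points. Now sum
over the values $\ell=2,1,\frac12,\dots$ that exceed $\epsilon$.
\end{proof}

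For the rest of this section, $n=2$. Put $W_k:=\|w^k-v^k\|+\Lambda+\eta_k$. We
sort the accepted iterations $k\ge1$ into \emph{classes}, indexed by the integer
powers of two $\eta$ and $W$ with $\eta/2<\eta_k\le\eta$ and $W/2<W_k\le W$. A
nonempty class has $\Lambda\epsilon^2\le\eta\le W\le C$. Fix a class and put
$\omega:=\sqrt{\eta/W}\le1$. Its members satisfy
\begin{equation}\label{eq:class}
\ell_k^2\le\frac\eta\Lambda,\qquad
f(x^k)-f(x^{k+1})\ge\frac{\lambda_0}{10\Lambda}\,\eta,
\end{equation}
where the second bound comes from the decrease test.

We identify $B$ with the Euclidean unit disc through normal coordinates at $o$,
and write $D$ for the coordinate derivative. By (iii), the first and second
coordinate derivatives of $\rho_k$ are bounded by $CW$ on $B$.

\begin{lemma}\label{lem:cells}
There is an indexed family of at most $C\omega^{-2}$ subsets of the class, called
cells, such that every member of the class belongs to at least $c\epsilon/\omega$
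cells. In each cell one can choose points $y_k$ in the middle thirds of the
segments $S_k$ so that, for all members $j,k$ of the cell,
\[
|y_j-y_k|\le3\omega,\qquad |D\rho_j(y_j)-D\rho_k(y_k)|\le CW\omega,\qquad
e_j(y_k)\le C\eta .
\]
\end{lemma}

\begin{proof}
Let $y\in S_j$ and $y'\in S_k$. By Lemma~\ref{lem:basic}(a) and (b),
$e_j(y')-e_j(y)\ge-Ld^2(y,y')-2\eta$. Add the same inequality with the roles
exchanged. The function $\psi$ cancels, and Taylor's formula gives
\[
\langle D\rho_j(y)-D\rho_k(y'),y'-y\rangle\ge-C_1W|y-y'|^2-4\eta
\]
for a constant $C_1$. Therefore the labels $\Xi_j(y):=(C_1+1)y-D\rho_j(y)/W$
satisfy
\[
\langle\Xi_j(y)-\Xi_k(y'),y-y'\rangle\ge|y-y'|^2-4\omega^2 .
\]
If the two labels are within $\omega$ of each other, it follows that
$|y-y'|\le3\omega$, and then that $|D\rho_j(y)-D\rho_k(y')|\le CW\omega$.

All labels lie in a disc of radius $C$, which we cover by $C\omega^{-2}$ squares
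of diameter $\omega$. The cell of a square consists of those $k$ for which some
point $y_k$ in the middle third of $S_k$ has its label in the square. The case
$j=k$ above shows that one square accounts for a part of $S_k$ of diameter at
most $C\omega$. So $k$ lies in at least $c\epsilon/\omega$ cells. Finally,
\[
e_j(y_k)=e_j(y_j)+\bigl[e_k(y_k)-e_k(y_j)\bigr]
+\bigl[(\rho_j-\rho_k)(y_k)-(\rho_j-\rho_k)(y_j)\bigr].
\]
Each of the three terms is at most $C\eta$, because $L\omega^2\le W\omega^2=\eta$.
\end{proof}

When \eqref{eq:link} is available at $y_k$, the lemma shows that all iterations
of a cell have the same objective value up to $C\eta$. In general we must carry
the bound $e_j(y_k)\le C\eta$ to an endpoint of $S_k$. The next lemma is the tool
for this. It says that a distance function cannot bend abruptly along a geodesic
on which the distance to a point in a nearby direction stays almost affine.

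\begin{lemma}\label{lem:cross}
Let $\Gamma$ be a unit-speed geodesic line in a Hadamard surface. Let $z_1,z_2$
lie strictly on the same side of $\Gamma$, at distance at least $Z$ from
$\Gamma(0)$. Write
\[
d(\Gamma(t),z_i)=d(\Gamma(0),z_i)+\beta_it+R_i(t),\qquad R_i(0)=R_i'(0)=0,
\]
and suppose that $-\frac12\le\beta_2\le\beta_1\le\frac12$. If $0<2\sigma\le r\le Z$,
then, with an absolute constant $C$,
\[
R_1(r+\sigma)\le C\Bigl[R_1(r)+R_2(r+\sigma)+\frac{r^2}Z
+(\beta_1-\beta_2)\frac{\sigma^2}r\Bigr].
\]
\end{lemma}

\begin{proof}
Each $R_i$ is convex, nonnegative, and nondecreasing for $t\ge0$. Let $q$ be the
point of $[\Gamma(0),z_i]$ at distance $s$ from $\Gamma(0)$. Then
\begin{equation}\label{eq:hinge}
0\le d^2(\Gamma(t),q)-(s^2+2s\beta_it+t^2)\le2sR_i(t).
\end{equation}
The first inequality is (i). For the second, put $\theta=s/d(\Gamma(0),z_i)$ and
$a=\beta_it+R_i(t)$, so that $|a|\le|t|$. By (ii),
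$d^2(\Gamma(t),q)\le s^2+2sa+\theta a^2+(1-\theta)t^2$, which gives the claim.

Replace each $z_i$ by the point of $[\Gamma(0),z_i]$ at distance $Z$ from
$\Gamma(0)$. This keeps $\beta_i$. By the triangle inequality it does not
decrease $R_i(t)$, and by \eqref{eq:hinge} it increases $R_i(t)$ by at most
$t^2/(2Z)$. So we may assume that both distances equal $Z$.

Since $\beta_2\le\beta_1$, the line through $\Gamma(0)$ and $z_2$ separates
$\Gamma(r)$ from $z_1$, or contains $z_1$. It therefore meets $[\Gamma(r),z_1]$
at a point $q$, which lies on the same side of $\Gamma$ as $z_2$. Balls are
convex, so $s:=d(\Gamma(0),q)\le Z$. Hence $q\in[\Gamma(0),z_2]$.

Let $E(t):=(s^2+2s\beta_2t+t^2)^{1/2}$. For $t\ge0$ we have
$(s+t)/2\le E(t)\le s+t$ and $E''\le1/E$. By \eqref{eq:hinge},
\[
E(t)\le d(\Gamma(t),q)\le E(t)+2R_2(t).
\]
Moreover $d(\Gamma(t),z_1)\le d(\Gamma(t),q)+d(q,z_1)$, with equality at $t=r$.
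Thus
\begin{equation}\label{eq:touch}
d(\Gamma(t),z_1)-d(\Gamma(r),z_1)\le E(t)-E(r)+2R_2(t)\qquad\text{for }t\ge0.
\end{equation}
Adding \eqref{eq:touch} for $t=r+\sigma$ and $t=r-\sigma$ gives
\[
R_1(r+\sigma)\le2R_1(r)+4R_2(r+\sigma)+\frac{4\sigma^2}{s+r}.
\]
Taking $t=0$ in \eqref{eq:touch} gives
\[
(\beta_1-\beta_2)r+R_1(r)\ge E(r)-s-\beta_2r
=\frac{(1-\beta_2^2)r^2}{E(r)+s+\beta_2r}\ge\frac{3r^2}{8(s+r)}.
\]
Eliminating $s+r$ between the last two displays proves the lemma.
\end{proof}

We call two members $j<k$ of a cell \emph{linked} if
$f(x^{j+1})-f(x^k)\le A\eta$. Here $A$ is a sufficiently large constant; none of
the constants in the next proof depends on it.

\begin{proposition}\label{prop:unlinked}
A set of pairwise unlinked members of a cell has at most $C\Lambda^{-1/6}$
elements. It has at most one element if $g_1$ is convex, if $\M=\R^2$, or if the
curvature is negative on $\overline B(o,20)$.
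\end{proposition}

\begin{proof}
If $g_1$ is convex or $\M=\R^2$, apply \eqref{eq:link} at $y=y_k$. In general,
\eqref{eq:link} shows that $j<k$ are linked as soon as $e_j\le C\eta$ at an
endpoint of $S_k$.

Let $C_2$ be a large constant. If $W\le C_2(\Lambda+\eta)$, then
$W\ell_k^2\le C\eta$, so $e_j-e_k$ is $C\eta$-affine on $S_k$. It is at most
$C\eta$ at $y_k$, hence also at some endpoint, and all pairs are linked. We may
therefore assume that $W>C_2(\Lambda+\eta)$. Then $\omega$ is as small as we
wish, and $d(x^k,z^k)\ge W/(16\Lambda)$ is as large as we wish.

Write $d_j:=d_{z^j}$. The number $b:=\mu_jd_j(y_k)$ lies between $cW$ and $CW$,
and
\[
\rho_j-\rho_j(y_k)=b\,\bigl(d_j-d_j(y_k)\bigr)
+\frac{\mu_j}2\bigl(d_j-d_j(y_k)\bigr)^2 .
\]
On $S_k$ the last term is $O(\eta)$ by \eqref{eq:class}. So
Lemma~\ref{lem:basic}(b) shows that $d_k$ is $C\omega^2$-affine on $S_k$, and
that
\begin{equation}\label{eq:ej}
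e_j-b\,d_j\ \text{ is $C\eta$-affine on }S_k .
\end{equation}

\emph{Step 1: projection onto a common geodesic.} Let $\gamma_j$ be the
unit-speed geodesic from $y_j$ to $z^j$. By Lemma~\ref{lem:cells}, these curves
and their velocities agree up to $C\omega$ on $[0,15]$. Fix one of them, call it
$\gamma$, and let $\Gamma$ be the unit-speed line perpendicular to $\gamma$ at
$\Gamma(0)=\gamma(4)$. Its distance from $B$ is at least $2$. Each $\gamma_j$
crosses $\Gamma$ within $C\omega$ of $\Gamma(0)$, at an angle $\pi/2+O(\omega)$.
So $\Gamma$ separates $B$ from all the points $z^j$. Put
$\phi_j:=d_j\circ\Gamma$ and $\beta_j:=\phi_j'(0)$. By (iii),
$|\beta_j|\le C\omega$.

The segments from the two endpoints of $S_k$ to $z^k$ cut out a piece
$\Gamma(I_k)$ of $\Gamma$. By (i), each of the two cutting points is within
$\ell_k$ of a point of $\gamma_k$. That point is within $2\ell_k$ of
$\gamma_k\cap\Gamma$, because the crossing is nearly perpendicular. Hence
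$|I_k|\le6\ell_k$ and $\Gamma(I_k)\subset B(o,12)$.

Parametrize $S_k$ and $\Gamma(I_k)$ affinely by $\pi,\bar\pi:[0,1]\to\M$, with
corresponding endpoints. Then $y_k=\pi(s_k)$ for some $s_k\in[\frac13,\frac23]$.
Define
\[
F(s):=d(\pi(s),\bar\pi(s)),\qquad
X_j(s):=F(s)+d_j(\bar\pi(s))-d_j(\pi(s))\ge0 .
\]
The functions $F$ and $d_k\circ\bar\pi$ are convex, $X_k(0)=X_k(1)=0$, and
$d_k\circ\pi$ is at most $C\omega^2$ below its chord. It follows that
$X_k\le C\omega^2$, that $F$ is $C\omega^2$-affine, and that
\begin{equation}\label{eq:flatk}
\phi_k\ \text{ is $C\omega^2$-affine on }I_k .
\end{equation}

Let $\vartheta$ be the angle at $y_k$ between $\gamma_k$ and the segment to
$\bar\pi(s_k)$. Convexity of $d_k$ gives $X_k(s_k)\ge F(s_k)(1-\cos\vartheta)$,
so $\vartheta\le C\omega$. Hence $\bar\pi(s_k)$ is within $C\omega$ of $\gamma$.
In other words, $\bar\pi(s_k)=\Gamma(t_k)$ with $|t_k|\le C\omega$.

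The nonnegative function $(y,p)\mapsto d(y,p)+d_j(p)-d_j(y)$ vanishes at
$(y_j,\gamma_j(4))$ and has bounded second derivatives nearby. The pair
$(y_k,\Gamma(t_k))$ is within $C\omega$ of that zero. So $X_j(s_k)\le C\omega^2$
for every $j$ in the cell.

\emph{Step 2: a criterion for being linked.} Let $j<k$, and suppose that
$d_j\circ\bar\pi$ is $C\omega^2$-affine on $[s_k-\frac1{12},1]$. By
\eqref{eq:ej}, on this interval
\[
e_j\circ\pi=a-bX_j+O(\eta)
\]
for an affine function $a$. We have $X_j\ge0$, and $e_j\ge-C\eta$ on $S_k$ by
Lemma~\ref{lem:basic}(a). So $a(s_k-\frac1{12})\ge-C\eta$. The bounds on
$e_j(y_k)$ and $X_j(s_k)$ give $a(s_k)\le C\eta$. Hence $a(1)\le C\eta$, so
$e_j(\pi(1))\le C\eta$, and $j$ and $k$ are linked. The same argument applies to
the interval $[0,s_k+\frac1{12}]$.

Let $C_3$ be a large constant. By (iii), the criterion links $k$ to all earlier
members if $|I_k|\le C_3\omega$. If the curvature is negative on
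$\overline B(o,20)$, then (iv) gives $\phi_k''\ge c$ on a fixed neighborhood of
$0$. As $t_k\in I_k$ and $|I_k|\le12$, property \eqref{eq:flatk} forces
$|I_k|\le C\omega$. So all pairs are linked in that case.

\emph{Step 3: counting.} Let $\tau\ge C_3\omega$. Take $m$ pairwise unlinked
members with $\tau\le|I_k|<2\tau$, and renumber them $1,\dots,m$ in order of
occurrence. We show that $m\le32+(\tau/\omega)^{1/3}$.

We have $|t_k|\le\tau/12$, and $t_k$ lies in the middle third of $I_k$. So
$I_k=[-l_k,r_k]$ with $l_k,r_k\ge\tau/4$. By Step 2, $j<k$ would be linked if
$\phi_j$ were $C\omega^2$-affine on $[-\tau/4,r_k]$ or on $[-l_k,\tau/4]$. In
view of \eqref{eq:flatk}, both $l_k$ and $r_k$ must increase strictly with $k$.
Since $\phi_j$ is convex and $l_j,r_j\ge|I_j|/8$, property \eqref{eq:flatk} also
gives
\[
0\le R_j(t):=\phi_j(t)-\phi_j(0)-\beta_jt\le C\omega^2\qquad\text{on }I_j .
\]

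Suppose that $m>32+(\tau/\omega)^{1/3}$. At least $m/2$ indices $j<m$ satisfy
$|I_{j+1}|-|I_j|\le4\tau/m$. Two of them, say $j<i$, have
$|\beta_j-\beta_i|\le C\omega/m$. After reversing $\Gamma$ if necessary,
$\beta_i\le\beta_j$. Apply Lemma~\ref{lem:cross} with
\[
z_1=z^j,\qquad z_2=z^i,\qquad r=r_j,\qquad \sigma=r_{j+1}-r_j,\qquad
Z=\frac W{32\Lambda}.
\]
Here $\sigma\le4\tau/m\le r/2$ and $r+\sigma\le r_i$, while
$r^2/Z\le C\omega^2$ by \eqref{eq:class}. We obtain
\[
R_j(r_{j+1})\le C\omega^2+C\,\frac{\omega\tau}{m^3}\le C\omega^2 .
\]
So $\phi_j$ is $C\omega^2$-affine on $[-\tau/4,r_{j+1}]$, and $j$ is linked to
$j+1$. This contradiction proves the bound on $m$.

In a set of pairwise unlinked members, all but the first satisfy
$C_3\omega<|I_k|\le6\omega\sqrt{W/\Lambda}$. Summing over dyadic values of $\tau$
bounds the size of the set by $C(W/\Lambda)^{1/6}\le C\Lambda^{-1/6}$.
\end{proof}

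We can now state the complexity of the method on surfaces.

\begin{theorem}\label{thm:upper}
Let $\M$ be a Hadamard surface, assume {\rm(A1)} and {\rm(A2)}, and let
$\lambda_0,\epsilon\in(0,1]$ and $L\in[0,1]$. Every run of Adap-RPPM satisfies
\[
T\le C\,\frac{(\lambda_0+L)^{1/3}}{\lambda_0\,\epsilon^2}.
\]
The exponent $1/3$ improves to $1/2$ if $g_1$ is convex, if $\M=\R^2$, or if the
curvature is negative on $\overline B(o,20)$. For $g_2=0$ the two bounds are
$C\lambda_0^{-2/3}\epsilon^{-2}$ and $C\lambda_0^{-1/2}\epsilon^{-2}$.
\end{theorem}

\begin{proof}
Let $m$ be the bound of Proposition~\ref{prop:unlinked}. By \eqref{eq:class}, two
members of a cell are unlinked if more than $10A\Lambda/\lambda_0$ other members
occur between them. So a cell has at most $Cm\Lambda/\lambda_0$ members. By
Lemma~\ref{lem:cells} and double counting, a class has at most
\[
C\omega^{-2}\cdot\frac{m\Lambda}{\lambda_0}\cdot\frac\omega\epsilon
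=C\,\frac{m\Lambda}{\lambda_0\epsilon}\sqrt{\frac W\eta}
\]
members. Summing over the powers of two $W\le C$ and $\eta\ge\Lambda\epsilon^2$
gives $T\le Cm\sqrt\Lambda/(\lambda_0\epsilon^2)$.
\end{proof}

\section{Under Remote Curvature}\label{sec:remote}

The proof of Proposition~\ref{prop:unlinked} shows what a slow run must look
like. Many nearly coincident steps must have nested segments of increasing
length. We produce such a run by placing thin curved obstacles far away. Each
auxiliary point $z^k$ is seen through its own window between two obstacles. The
window is just wide enough for $x^k$ and $x^{k+1}$, and nearby later points pay
for a detour.

\begin{theorem}\label{thm:remote}
There is a Hadamard surface with curvature in $[-1,0]$, flat on
$\overline B(o,20)$, with the following property. For every $\lambda_0\in(0,c]$
there are a starting point and an instance satisfying {\rm(A1)} and {\rm(A2)},
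with $g_2=0$ and with $g_1$ and $h$ being $1$-Lipschitz on $B$, on which every
run of Adap-RPPM with $\epsilon<1/2$ has
\[
T\ge c\,\frac{\lambda_0^{-2/3}}{\log^4\lambda_0}.
\]
\end{theorem}

\begin{proof}
We modify the metric of the plane with Cartesian coordinates $(\xi,\zeta)$ and
polar coordinates $(r,\vartheta)$, and we take $o=0$. Put $\theta=10^{-3}$. We
choose a large absolute constant $K$ first, and a large integer $i_0$ afterwards.
For each \emph{scale} $i\ge i_0$, put
\[
m:=2^i,\qquad \omega:=\frac1{25600\,K\,m^3},\qquad D:=\frac{Km}\omega .
\]
Thus $D$ is of order $m^4$. We omit the scale from the notation.

\emph{Step 1: points and directions.} Take a sequence $(p_k,q_k)$,
$0\le k\le N$, from Lemma~\ref{lem:path}(c), translated so that $0\le q_k\le m$
and $\omega p_k\in[\frac1i,\frac1i+\frac1{4i^2}]$. We can have $N\ge cm^4/i^4$.
Define
\[
x_k:=\Bigl((-1)^k\Bigl(\frac14+\frac{q_k}{4m}\Bigr),\ \omega p_k\Bigr).
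\]
These points lie in the interior of $B$, and consecutive ones are at least $1/2$
apart. For $k<N$ let
\[
\beta_k:=\frac{p_k+p_{k+1}}2\pm\frac\theta2\cdot\frac{q_k+1}{m+1},\qquad
t_k:=1+\omega\beta_k ,
\]
with the minus sign exactly when $p_{k+1}>p_k$. The numbers $\beta_k$ of one
scale are at least $\theta/(2m+2)$ apart. The slopes of other scales are at least
$c/i^2$ away from $t_k$. Hence the angle $\vartheta_k:=\arctan t_k$ differs from
every other such angle, of any scale, by at least $c\omega/m=cK/D$, where $c$
does not depend on $K$.

\emph{Step 2: the surface.} Define
\[
F_k(\xi,\zeta):=\xi-\frac{\zeta-\omega p_k}{t_k},\qquad
a_k:=\frac14+\frac{\hat q_k+\frac12}{4m},\qquad
\Sigma_k:=\Bigl\{\xi\ge-1,\ |F_k|\le a_k-\frac1{10m}\Bigr\}.
\]
The affine function $F_k$ is constant in the direction $(1,t_k)$. It is
$2$-Lipschitz, and $|F_k(0)|\le1/8$. The half-strip $\Sigma_k$ contains $x_k$ and
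$x_{k+1}$. Let $b_k^\pm$ be the points with $r=D$, $\xi>0$ and $F_k=\pm a_k$. The
\emph{obstacles} are the sets
\[
U_k^\pm:=\bigl\{r\ge D-m,\ |\vartheta-\arg b_k^\pm|\le m^{-6}\bigr\}.
\]

We have $F_k(sb_k^\pm)=\pm a_k+(s-1)(\pm a_k-F_k(0))$. It follows that
$\pm F_k\ge a_k-O(m^{-2})$ on $U_k^\pm$. So $U_k^+$, $U_k^-$ and $\Sigma_k$ are
disjoint once $i_0$ is large. The sets $U_k^\pm$ lie within an angle $C/D$ of
$\vartheta_k$. At radii $r\ge D-m$, every half-strip of any scale lies within an
angle $C/D$ of its own direction. Here $C$ is absolute. By Step 1, for large $K$
all obstacles of all scales are disjoint from each other and from all
half-strips. They form a locally finite family and miss $\overline B(o,20)$.

Let $\varphi$ be a nonzero smooth function with values and support in $[0,1]$.
Let $\chi$ solve $\chi''=\chi+\varphi$ with $\chi=0$ on $(-\infty,0]$. Then
$\chi\ge0$, and $\chi(s)\ge ce^s$ for $s\ge2$. Let $\kappa:\R\to[0,1]$ be smooth,
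equal to $1$ on $[-\frac12,\frac12]$, and supported in $[-1,1]$. We give the
plane the metric
\[
dr^2+\Phi^2\,d\vartheta^2,\qquad
\Phi:=r+\sum\chi(r-D+m)\,\kappa\bigl(m^6(\vartheta-\arg b_k^\pm)\bigr),
\]
where the sum runs over all obstacles.

This metric is smooth, and it is Euclidean outside the obstacles. It dominates
the Euclidean metric, so it is complete. Since $0\le\Phi_{rr}\le\Phi$, its
curvature $-\Phi_{rr}/\Phi$ lies in $[-1,0]$. This is our Hadamard surface, and
it does not depend on $\lambda_0$.

\emph{Step 3: the price of a detour.} Given $\lambda_0$, put
$\lambda:=3\lambda_0$ and use the largest scale with
$\lambda\le\theta\omega^2/8$. Then $\lambda$ is of order $m^{-6}$. Let
\[
z_k:=x_k+(1,t_k)/\lambda,\qquad
\Pi_{kj}:=\frac\lambda2\bigl(d^2(x_j,z_k)-|x_j-z_k|^2\bigr)\ge0 .
\]
The straight segments from $x_k$ and $x_{k+1}$ to $z_k$ lie in $\Sigma_k$. Hence
$z_k=\exp_{x_k}((1,t_k)/\lambda)$ and $\Pi_{kk}=\Pi_{k,k+1}=0$. We claim that
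\begin{equation}\label{eq:detour}
\Pi_{kj}\ge\omega^2(q_j-\hat q_k)_+^2\qquad\text{whenever }|p_j-p_k|\le m .
\end{equation}

Let $\nu:=q_j-\hat q_k\ge1$ and $\sigma:=\nu/(10m)$. Then
$|F_k(x_j)|\ge a_k+\sigma$. Let $V$ be the Euclidean chord from $b_k^-$ to
$b_k^+$, and consider the region $\{sb: b\in V,\ s\ge1\}$. It does not contain
$x_j$. It contains $z_k$, because the ray from $x_k$ through $z_k$ enters it
across $V$ and avoids $U_k^\pm$, and $|z_k|$ is much larger than $D$. So the
geodesic from $x_j$ to $z_k$ meets $V$ or one of the two rays
$\{sb_k^\pm: s\ge1\}$.

Suppose that it meets one of the rays. If it later returns to the radius $D-m/2$,
its radial variation alone is at least $|z_k|-1+m$. Otherwise it must leave the
obstacle sideways, by turning through an angle $m^{-6}/2$ in a region where
$\Phi\ge ce^{m/2}$. Since $|z_k|=O(m^6)$, in both cases its length exceeds
$|x_j-z_k|+1$.

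Suppose instead that it passes through $b\in V$. Let $u$ and $u'$ be the
Euclidean unit vectors from $x_j$ toward $b$ and $z_k$. We have
$D/2\le|x_j-b|\le2D$. The derivative of $F_k$ along $u$ has modulus at least
$\sigma/(2D)\ge cm^{-5}$. Along $u'$ it is $O(\lambda)=O(m^{-6})$. Hence
$|u-u'|\ge\sigma/(8D)$, and
\[
|x_j-b|+|b-z_k|-|x_j-z_k|\ge|x_j-b|\,\bigl(1-\langle u,u'\rangle\bigr)
\ge\frac{\sigma^2}{256D}=\omega^2\nu^2 .
\]

In every case $d(x_j,z_k)-|x_j-z_k|\ge\omega^2\nu^2$. Since
$\lambda|x_j-z_k|\ge1$, this proves \eqref{eq:detour}.

\emph{Step 4: the instance.} Let $H$ be the piecewise linear interpolant of
$p^2/2$ at the integers, so that $\beta_k\in\partial H(p_k)$. On $B$ define
\[
h(\xi,\zeta):=\xi+\zeta+\omega^2H(\zeta/\omega),\qquad
g_1(x):=\min_{0\le j\le N}\bigl\{h(x_j)-\theta\omega^2j+3|x-x_j|\bigr\},
\]
and let $g_1=+\infty$ elsewhere. The function $h$ is convex and $3$-Lipschitz on
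the flat ball $B$. By (i), $x\mapsto\min_{y\in B}\{h(y)+3d(x,y)\}$ extends it to
a convex $3$-Lipschitz function on the surface. We have
$(1,t_k)\in\partial h(x_k)$.

The function $\rho_k:=\frac\lambda2d^2(\cdot,z_k)$ is $2$-Lipschitz on $B$. So
the minimizers of $g_1+\rho_k$ are the points $x_j$ that minimize
$h(x_j)-\theta\omega^2j+\rho_k(x_j)$. After subtracting its value at $j=k$, this
quantity equals
\[
J_{kj}:=\omega^2\bigl[E_{kj}-\theta(j-k)\bigr]+\frac\lambda2|x_j-x_k|^2+\Pi_{kj},
\qquad
E_{kj}:=\frac{(p_j-\beta_k)^2-(p_k-\beta_k)^2}2 .
\]
The definition of $\beta_k$ gives $E_{k,k+1}\le\theta/2$ and
$E_{kj}\ge\frac14\dist(p_j,\{p_k,p_{k+1}\})^2$. Therefore
$J_{k,k+1}\le-\theta\omega^2/4$, and $J_{kj}\ge0$ for $j\le k$.

Now let $j\ge k+2$. If $|p_j-p_k|\le m$, then \eqref{eq:detour} gives
$\omega^2E_{kj}+\Pi_{kj}\ge\omega^2\Theta_{kj}/4$. If $|p_j-p_k|>m$, the first
term of $\Theta_{kj}$ is at least the second, so $E_{kj}\ge\Theta_{kj}/8$. By
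Lemma~\ref{lem:path}(c), in both cases
\[
J_{kj}\ge\omega^2\Theta_{kj}\bigl(\tfrac18-41\theta\bigr)>0 .
\]
So $x_{k+1}$ is the only minimizer of $g_1+\rho_k$.

It remains to remove the choice of subgradient. In the definitions of $h$ and
$g_1$, replace $H$ by its Moreau envelope with a small parameter $\tau>0$, and
move each $x_k$ with $k<N$ by $(0,\tau\omega\beta_k)$. Then $h$ is differentiable
at the moved point, with gradient $(1,t_k)$. For small $\tau$, the segment from
$x_k$ to $x_k+(1,t_k)/\lambda$ still avoids the obstacles, and the finitely many
strict inequalities $J_{k,k+1}<J_{kj}$ persist.

Finally, divide $g_1$ and $h$ by $3$. With parameter $\lambda_0=\lambda/3$, every
run from $x_0$ visits $x_0,\dots,x_N$. Hence
$T\ge N\ge cm^4/i^4\ge c\lambda_0^{-2/3}/\log^4\lambda_0$.
\end{proof}

The ball $B$ in this example is isometric to the Euclidean disc. By
Theorem~\ref{thm:upper}, the same data in the Euclidean plane need only
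$O(\lambda_0^{-1/2})$ iterations for fixed $\epsilon$. The slowdown is caused
entirely by curvature in a region that no iterate enters.

\section{Conclusions}\label{sec:concl}

For $g_2=0$, a bounded domain and a Lipschitz function $h$, we determined the
power of $1/\lambda_0$ in the worst-case iteration count of Adap-RPPM for each
small fixed tolerance. It is $0$ on the line, and it is $1$ on every Hadamard
manifold of dimension at least three. On a surface it is $1/2$ for convex $g_1$.
For lower semicontinuous $g_1$ it lies between $1/2$ and $2/3$, and both ends
occur. These results concern the method and its step-length stopping test; they
are not lower bounds for arbitrary algorithms.

Some questions remain open. We have not decided whether the logarithms in
dimensions two and three are necessary, or whether $\lambda_0^{-2/3}$ and
$\epsilon^{-2}$ can be attained at the same time. It would also be interesting to
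know whether a real-analytic surface can have an exponent larger than $1/2$.

\end{document}
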